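# Kernel Estimation of Nonparametric Functional Autoregression without Mixing: a Limit Theorem under the Minimal Bandwidth Condition

Claude

*Autonomous unpublished manuscript*

## Outline

1. Introduction
2. The Model
3. Assumptions and Notations
4. Consistency and Asymptotic Normality of the Kernel Estimator
5. Bootstrap Approximation
6. Examples

## 1. Introduction

### Motivation

Consider a series of curves satisfying $X_{i+1}=\Psi(X_i)+\mathcal E_{i+1}$. The kernel estimator of $\Psi(\chi)$ averages the successors of the curves that fall within distance $h$ of $\chi$. If this window has probability $F(h)$, the stochastic error for independent pairs is of order $(nF(h))^{-1/2}$.

For the autoregression, Theorem 4 of Zhu (2015), cited below as [Z], bounds the stochastic error by
$$O_p\big((nF(h)^{1+\delta})^{-1/2}\big).\tag{1}$$
It requires more than two moments and strong mixing with $\sum_j\alpha(j)^{\delta/(2+\delta)}<\infty$. The extra factor is costly: when $F$ vanishes faster than every power of $h$, the bound diverges for all bandwidths that the theorem admits.

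### Previous related work

**Nonparametric functional regression**

- Ferraty, Van Keilegom and Vieu (2012): asymptotic normality and bootstrap for independent pairs of curves.
- Masry (2005) and Delsol (2009): scalar responses, under mixing rates and bounds on joint small ball probabilities.
- Lian (2012): functional responses, with rates up to logarithmic factors under $m$-approximability.
- Krebs (2019), building on Laib and Louani (2010): the closest result, a central limit theorem and bootstrap in Hilbert space for ergodic data. It assumes that the conditional probability of the window given the past factorizes asymptotically as $F(h)$ times a nonzero random variable. It also requires moments of all orders, exponentially decaying coordinate variances, and
$$h\sqrt{nF(h)}=O(1),\qquad \sqrt{nF(h)}/(\log n)^2\to\infty.\tag{2}$$

**Nonparametric autoregression**

- Karlsen and Tjøstheim (2001): real-valued Harris recurrent chains, treated by regeneration.
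- Zhu and Politis (2017): the journal version of [Z], under strong mixing.
- Krebs and Franke (2018): a Hilbert space limit and the autoregression bootstrap for contractions, again under factorization and (2).

**Rare events and coupling**

- Zweimüller (2022), extending an idea of Eagleson (1976): limit laws for visits to small sets, with ergodicity in place of mixing.
- Hairer, Mattingly and Scheutzow (2011): asymptotic coupling of infinite-dimensional chains whose transition laws may be mutually singular.

Our main proof combines these last two ideas.

### Main results

- **The rate for independent data, without mixing.** For an ergodic process satisfying a stability condition on $\Psi$ and the innovations, the estimator has a Gaussian limit in Hilbert space at rate $(nF(h))^{-1/2}$. Two moments suffice. The bandwidth need only satisfy $h\to0$ and $nF(h)\to\infty$, and the latter is necessary for consistency (Theorem 1).
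- **Gaussian innovations.** The result holds at every $\chi$ when $\Psi$ is a contraction plus a compact Lipschitz perturbation of any size (Corollary 1). It can fail when the contraction constant reaches 1 (Proposition 1).
- **The setting of [Z].** Without the stability condition, we sharpen (1) under its own hypotheses (Theorem 2).
- **Bootstrap.** A residual bootstrap with a modified pilot is valid for the whole curve (Theorem 3).

Section 6 gives models covered by Corollary 1 in which strong mixing fails, factorization fails, or no bandwidth satisfies (2). Unlike Krebs (2019), we treat only the autoregression with i.i.d. innovations, and our bootstrap statements hold in probability.

## 2. The Model

### The functional space

Let $\mathbb H$ be a separable real Hilbert space with norm $\|\cdot\|$. Proximity is measured by a Borel semi-metric $d$. The point $\chi\in\mathbb H$ is fixed.

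### FAR(1)

The sequence $(X_i)_{i\ge0}$ is strictly stationary with marginal law $\mu$, and
$$X_{i+1}=\Psi(X_i)+\mathcal E_{i+1}$$
for a Borel map $\Psi:\mathbb H\to\mathbb H$. The innovations are i.i.d. copies of a centred variable $\mathcal E$ with law $\nu$, covariance operator $\Gamma$ and $0<E\|\mathcal E\|^2<\infty$. Each $\mathcal E_{i+1}$ is independent of $\mathcal F_i=\sigma(X_0,\dots,X_i)$. Thus $(X_i)$ is a Markov chain, whose kernel $P(x,\cdot)$ is the law of $\Psi(x)+\mathcal E$.

### Estimation of $\Psi$

Put $D(x)=d(x,\chi)$ and $K_h(x)=K(D(x)/h)$. From $X_1,\dots,X_{n+1}$ we compute
$$\hat\Psi_h(\chi)=\sum_{i=1}^n w_iX_{i+1},\qquad w_i=\frac{K_h(X_i)}{\sum_{j=1}^nK_h(X_j)}.$$
We call the estimator *consistent* if its denominator is positive with probability tending to one and $\hat\Psi_h(\chi)\to\Psi(\chi)$ in probability.

## 3. Assumptions and Notations

### Some notations

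We write $\mu(f)=\int f\,d\mu$ and use $d_{TV}$ for total variation distance. The constant $C$ may change from line to line. Let
$$U_h=\{x:D(x)\le h\},\qquad F(h)=\mu(U_h),\qquad \omega(h)=\sup_{x\in U_h}\|\Psi(x)-\Psi(\chi)\|.$$
Throughout, $F(h)>0$ for all $h>0$. The bias, mean radius and variance factor are
$$B_h=\frac{\mu\big(K_h(\Psi-\Psi(\chi))\big)}{\mu(K_h)},\qquad s_h=\frac{\mu(K_hD)}{\mu(K_h)},\qquad v_n=\frac{\mu(K_h^2)}{n\,\mu(K_h)^2}.$$

If $F(hs)/F(h)$ converges for each $s\in[0,1]$, then $s_h/h\to M_0/M_1$ and $nF(h)v_n\to M_2/M_1^2$, with the constants $M_j$ of [Z]. We do not need these limits. We centre at the exact bias $B_h$, whereas [Z] uses its leading term.

### Assumptions

**(H1)** $K$ vanishes outside $[0,1]$. On $[0,1]$ it is Lipschitz and $0<\kappa\le K\le1$.

**(H2)** $(X_i)$ is ergodic.

**(H3)** $\omega(h)\to0$ as $h\to0$.

**(H4)** One of the following stability conditions holds.

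**(a)** $\sup_{x\in U_r}d_{TV}(P(x,\cdot),P(\chi,\cdot))\to0$ as $r\to0$.

**(b)** There are $\gamma\in(0,1]$ and a decomposition $\Psi=\Psi_1+\Psi_2$ with these three properties.

- $\Psi_1$ is a contraction. By this we mean that it has a Lipschitz constant $L\in(0,1)$ in some norm equivalent to $\|\cdot\|$.
- Whenever $\|x-y\|\le1$,
$$\|\Psi_2(x)-\Psi_2(y)\|+d_{TV}\big(\Psi_2(x)+\mathcal E,\Psi_2(y)+\mathcal E\big)\le C\|x-y\|^\gamma.\tag{3}$$
- $D$ is Lipschitz, and for all $z\in\mathbb H$ and all intervals $I\subset[0,1]$,
$$\mathbb P(D(z+\mathcal E)\in I)\le C|I|^\gamma.\tag{4}$$

Up to scaling, (H1) includes the kernels of [Z]. It implies $1\le nF(h)v_n\le1/\kappa$.

Condition (H4a) restricts $\Psi$ only at $\chi$. Given (H3), it holds in finite dimension whenever $\mathcal E$ has a density. For Gaussian $\mathcal E$, it holds if $\Psi(x)-\Psi(\chi)\to0$ in the Cameron–Martin norm as $D(x)\to0$. Condition (H4b) allows neighbouring transition laws to be mutually singular. No rate of convergence to equilibrium is assumed in either case.

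## 4. Consistency and Asymptotic Normality of the Kernel Estimator

**Theorem 1.** *Assume (H1)–(H4), and let $h=h_n\to0$. Then $\hat\Psi_h(\chi)$ is consistent if and only if $nF(h)\to\infty$. In that case*
$$v_n^{-1/2}\big(\hat\Psi_h(\chi)-\Psi(\chi)-B_h\big)\xrightarrow{d}N(0,\Gamma)\quad\text{in }\mathbb H,\tag{5}$$
*and $\sum_iw_i^2/v_n\to1$ in probability.*

**Corollary 1.** *Let $d(x,y)=\|x-y\|$, let $K$ satisfy (H1), and let $\mathcal E$ be Gaussian with $\Gamma$ injective. Suppose that*
$$\Psi=\Psi_0+A\circ g,$$
*where $\Psi_0$ is a contraction, $A$ is a compact linear operator, and $g:\mathbb H\to\mathbb H$ is Lipschitz with any constant. Then the conclusions of Theorem 1 hold for every stationary solution and every $\chi\in\mathbb H$.*

The constant $L=1$ cannot be allowed, however slowly the bandwidth shrinks.

**Proposition 1.** *Let $\dim\mathbb H=\infty$ and $d(x,y)=\|x-y\|$. Fix a centred Gaussian law $\mu$ with injective covariance and any positive sequence $h_n\to0$. There is an ergodic model with marginal $\mu$, linear $\Psi$ of norm 1, and Gaussian innovations with injective covariance, such that for every $\chi$,*
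$$\mathbb P(X_i\in U_{h_n}\text{ for some }1\le i\le n)\to0.$$

For the mixing setting, put
$$Q(h)=\sup_xP(x,U_h),\qquad p(h)=F(h)/Q(h)\in[F(h),1].$$
Let $\omega_q(h)$ be the $L^q$ norm of $\|\Psi-\Psi(\chi)\|$ under $\mu(\cdot\mid U_h)$.

**Theorem 2.** *Assume (H1) and strong mixing with $\alpha(j)=O(j^{-a})$, $a>1$. Let $q\in(2,\infty]$ satisfy $1/a+2/q<1$ and $\omega_q(h)<\infty$. If*
$$m_n:=\min\{nF(h),\,np(h)^{1+1/a}\}\to\infty,$$
*then*
$$\hat\Psi_h(\chi)=\Psi(\chi)+B_h+\sqrt{v_n}\,Z_n+O_p\big(\omega_q(h)m_n^{-1/2}\big),\qquad Z_n\xrightarrow{d}N(0,\Gamma).$$

**Remark.** Besides its mixing condition, Theorem 4 of [Z] assumes $F(0)=0$, $E\|X_0\|^{2+\delta'}<\infty$ and
$$\frac{2+\delta}{2+\delta'}+\frac{(1-\delta)(2+\delta)}2\le1.$$
Its proof requires $\delta<1$. Since $\alpha(j)$ is nonincreasing, we may take $a=(2+\delta)/\delta$ and $q=2+\delta'$. The last display then says exactly that $1/a+2/q\le\delta$.

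By conditional Jensen, $\Psi(X_0)\in L^q$, so $\omega_q(h)=o(F(h)^{-1/q})$. Also $m_n\ge nF(h)^{1+1/a}$. Hence, whenever the bound (1) tends to zero, Theorem 2 improves its $O_p$ to $o_p$. If in addition $\omega(h)=O(h)$ and $h\sqrt{nF(h)}=O(1)$, it gives (5).

### Proof of Theorem 1

Define
$$S_n=\frac{\sum_{i=1}^nK_h(X_i)}{n\mu(K_h)},\qquad c_{ni}=\frac{K_h(X_i)}{\sqrt{n\mu(K_h^2)}},\qquad f_h=K_h\,(\Psi-\Psi(\chi)-B_h).$$
Then $\mu(f_h)=0$, and on $\{S_n>0\}$,
$$\frac{\hat\Psi_h(\chi)-\Psi(\chi)-B_h}{\sqrt{v_n}}=\frac1{S_n}\left\{\sum_{i=1}^nc_{ni}\mathcal E_{i+1}+\frac{\sum_{i=1}^nf_h(X_i)}{\sqrt{n\mu(K_h^2)}}\right\}.\tag{6}$$
Lemma 1 constructs a coupling. Lemmas 2 and 3 use it to control $S_n$ and the second sum. Lemma 4 treats the first sum.

We measure how differently the window sees two points by
$$\Delta_h(y,y')=\begin{cases}|D(y)-D(y')|/h+\|\Psi(y)-\Psi(y')\|&\text{if both lie in }U_h,\\ 1&\text{if exactly one does},\\ 0&\text{if neither does}.\end{cases}$$
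A *coupling* is a process $(Y_k,Y_k')_{k\ge0}$ in which each component is a Markov chain with kernel $P$ relative to the joint filtration.

**Lemma 1.** *Assume (H3) and (H4). There is a function $\eta(r)$, tending to 0 as $r\to0$, with the following property. For all small $r$, all $0<h\le r$ and all $x,x'\in U_r$, some coupling started at $(x,x')$ satisfies*
$$\mathbb P\Big(\sum_{k\ge1}\Delta_h(Y_k,Y_k')>\eta(r)\Big)\le\eta(r).$$

*Proof.* Under (H4a), couple the first step maximally and use common innovations afterwards. The sum vanishes when $Y_1=Y_1'$. So we can take $\eta(r)$ to be twice the supremum in (H4a).

Under (H4b), use a common innovation in the first step, which gives $\|Y_1-Y_1'\|\le2\omega(r)$. At each later step, draw $(V,V')$ from a maximal coupling of the laws of $\Psi_2(Y_k)+\mathcal E$ and $\Psi_2(Y_k')+\mathcal E$, conditionally on the past. On a Polish space this coupling can be chosen measurably. Set
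$$Y_{k+1}=\Psi_1(Y_k)+V,\qquad Y'_{k+1}=\Psi_1(Y_k')+V'.$$

Let $G_k$ be the event that $V=V'$ in steps $2,\dots,k$, with $G_1$ the sure event. On $G_k$, the contraction property gives
$$\|Y_k-Y_k'\|\le\delta_k:=C(\omega(r)+r)L^k.$$
For small $r$, (3) therefore yields $\mathbb P(G_k\setminus G_{k+1})\le C\delta_k^\gamma$. Also, on $G_k$,
$$\Delta_h(Y_k,Y_k')\le\mathbf 1\{|D(Y_k)-h|\le C\delta_k\}+\mathbf 1\{D(Y_k)\le h\}\min(1,C\delta_k/h)+C\delta_k^\gamma.$$
Apply (4) to the two indicators, conditionally on $Y_{k-1}$. Since $h^\gamma\min(1,t/h)\le t^\gamma$, we obtain
$$E[\Delta_h(Y_k,Y_k');G_k]\le C\delta_k^\gamma$$
uniformly in $h$.

Sum over $k$ and use Markov's inequality. The probability that $\sum_k\Delta_h(Y_k,Y_k')$ exceeds $\eta$ is at most $\epsilon(r)(1+1/\eta)$, where $\epsilon(r)=C(\omega(r)+r)^\gamma$. Take $\eta(r)=\sqrt{2\epsilon(r)}$, which is at most 1 for small $r$. ∎

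**Lemma 2.** *Assume (H2)–(H4), $h\to0$ and $\lambda:=nF(h)\to\infty$. Let $k_0:[0,1]\to[0,1]$ be Lipschitz, and let $f=k_0(D/h)$ on $U_h$ and $f=0$ elsewhere. Then*
$$E\Big|\sum_{i=1}^n\big(f(X_i)-\mu(f)\big)\Big|=o(\lambda).$$

*Proof.* Put $\xi_i=f(X_i)-\mu(f)$ and $T_j=\xi_1+\dots+\xi_j$. Then $|\xi_i|\le1$ and $E\xi_i^2\le F(h)$. The function $\phi(s)=\sqrt{\lambda+s^2}$ satisfies $|\phi'|\le1$ and $0\le\phi''\le\lambda^{-1/2}$.

Write $E_x$ for expectation when the chain starts at $x$, and set
$$u_j(x)=E_x\phi'(T_j),\qquad\Theta=\sup_{j\ge0}\sup_{x\in U_h}|u_j(x)-\mu(u_j)|.$$
By stationarity and Taylor's formula,
$$E\phi(T_{j+1})=E\phi(\xi_0+T_j)\le E\phi(T_j)+E[\xi_0\phi'(T_j)]+\frac{F(h)}{2\sqrt\lambda}.$$
The middle term equals $\mu\big(f\,(u_j-\mu(u_j))\big)$, which is at most $F(h)\Theta$. Summing over $0\le j<n$ gives
$$E|T_n|\le E\phi(T_n)\le\tfrac32\sqrt\lambda+\lambda\Theta.$$
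It remains to show that $\Theta\to0$.

Fix a small $r$, and take $n$ so large that $h\le r$ and $\lambda\ge1$. Since $|f(y)-f(y')|\le C\Delta_h(y,y')$, Lemma 1 gives $|u_j(x)-u_j(x')|\le C\eta(r)$ for all $x,x'\in U_r$ and all $j$. Average over $x'$ with the density $\pi=\mathbf 1_{U_r}/F(r)$. This yields
$$|u_j(x)-\mu(\pi u_j)|\le C\eta(r),\qquad x\in U_h.$$

For every integer $t\ge0$, stationarity gives
$$\mu(\pi u_j)-\mu(u_j)=E\big[(\pi(X_t)-1)\,\phi'(T_{j+t}-T_t)\big].$$
We have $|T_{j+t}-T_t-T_j|\le2t$ and $E|\pi(X_t)-1|\le2$. Replacing $T_{j+t}-T_t$ by $T_j$ therefore changes this expectation by at most $4t/\sqrt\lambda$. Averaging over $0\le t<m$, we find
$$\Theta\le C\eta(r)+E\Big|\frac1m\sum_{t=0}^{m-1}\pi(X_t)-1\Big|+\frac{4m}{\sqrt\lambda}.$$
The function $\pi$ does not depend on $n$. Let $n\to\infty$, then $m\to\infty$ using the $L^1$ ergodic theorem, and finally $r\to0$. ∎

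The next lemma bounds a variance without any summability of covariances. For Harris chains, the underlying boundedness of potentials goes back to Neveu (1972).

**Lemma 3.** *Assume (H2)–(H4), and let $h$ be so small that Lemma 1 applies with $r=h$ and $\eta(h)\le1/2$. Let $f$ be a Borel function with values in $\mathbb H$ or $\mathbb R$ that vanishes outside $U_h$. Suppose that $\mu(f)=0$, $\|f\|_\infty\le1$ and $\|f(y)-f(y')\|\le\ell\,\Delta_h(y,y')$. Then, for all $n$,*
$$E\Big\|\sum_{i=1}^nf(X_i)\Big\|^2\le4(4+\ell)\,\|f\|_\infty\,nF(h).$$

*Proof.* Let $\mathcal R$ be the set of points from which the chain almost surely visits $U_h$ infinitely often. Ergodicity gives $\mu(\mathcal R)=1$, and a chain started in $\mathcal R$ stays there almost surely.

For $x\in\mathcal R$, let $V_N(x)$ be the expected sum of $f$ over the first $N$ visits to $U_h$, counting a visit at time 0. Put $V_N=0$ for $N\le0$, and
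$$O_N=\max_{M\le N}\ \sup_{x,x'\in\mathcal R}\|V_M(x)-V_M(x')\|\le2N.$$
By the strong Markov property at the first visit, the supremum may be restricted to $x,x'\in\mathcal R\cap U_h$.

Couple two such points by Lemma 1. Let $\sigma$ be the first $k\ge1$ with $\sum_{j=1}^k\Delta_h(Y_j,Y_j')>\eta(h)$. Then $\mathbb P(\sigma<\infty)\le1/2$. Before $\sigma$, the two chains visit $U_h$ at the same times, because a mismatch would contribute 1 to the sum.

Among the first $M$ visits, those made before $\sigma$ contribute a difference of norm at most $2+\ell/2$. The term 2 accounts for time 0. On $\{\sigma<\infty\}$, both chains have made the same number $J$ of visits before $\sigma$. Given the joint past at $\sigma$, the remaining visits contribute an expected difference $V_{M-J}(Y_\sigma)-V_{M-J}(Y_\sigma')$. Hence
$$O_N\le2+\ell/2+O_N/2,\qquad\text{so}\qquad O_N\le4+\ell.$$

The first return map of a probability preserving system preserves the conditional measure on the set. Thus, if $X_0\sim\mu(\cdot\mid U_h)$, the position at each visit has that same law. Since $\mu(f)=0$, the mean of $V_N$ under this law is zero. It follows that $\|V_N\|\le4+\ell$ on $\mathcal R$, for every $N$.

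Now let $J_k$ count the visits at times $0,\dots,k-1$. The Markov property at time $k$ gives
$$V_k(x)=E_x\sum_{i=0}^{k-1}f(X_i)+E_xV_{k-J_k}(X_k).$$
So $\|E_x\sum_{i<k}f(X_i)\|\le2(4+\ell)$ for all $k$ and all $x\in\mathcal R$. Conditioning on $X_i$ in each term below, we conclude that
$$E\Big\|\sum_{i=1}^nf(X_i)\Big\|^2\le2\sum_{i=1}^nE\Big\langle f(X_i),\sum_{j=i}^nf(X_j)\Big\rangle\le4(4+\ell)\,n\,\mu(\|f\|).$$
Finally, $\mu(\|f\|)\le\|f\|_\infty F(h)$. ∎

**Lemma 4.** *Let $a_{ni}$ be real and $\mathcal F_i$-measurable, with $|a_{ni}|\le\epsilon_n$ for constants $\epsilon_n\to0$. Suppose that $\sum_ia_{ni}^2\to1$ in probability and $\sup_nE\sum_ia_{ni}^2<\infty$. Then $\sum_ia_{ni}\mathcal E_{i+1}\xrightarrow{d}N(0,\Gamma)$.*

*Proof.* A martingale difference array has an asymptotically normal sum if its total conditional variance converges in probability to a constant and its conditional Lindeberg sums tend to zero in probability (Hall and Heyde, 1980, Corollary 3.1). For the projection on $u\in\mathbb H$, the conditional variance tends to $\langle\Gamma u,u\rangle$. The Lindeberg sum at level $t>0$ is at most
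$$\sum_ia_{ni}^2\;E\big[\langle\mathcal E,u\rangle^2;\ |\langle\mathcal E,u\rangle|>t/\epsilon_n\big]=o_p(1).$$
So all finite-dimensional projections converge.

Let $\Pi_m$ project on the first $m$ vectors of an orthonormal basis. By orthogonality of martingale differences,
$$E\Big\|(I-\Pi_m)\sum_ia_{ni}\mathcal E_{i+1}\Big\|^2\le C\,E\|(I-\Pi_m)\mathcal E\|^2.$$
This tends to zero as $m\to\infty$, uniformly in $n$, which gives convergence in $\mathbb H$. ∎

*Sufficiency.* Let $nF(h)\to\infty$. Lemma 2, with $k_0=K$ and $k_0=K^2$, gives $S_n\to1$ and $\sum_ic_{ni}^2\to1$ in probability. Hence $\sum_iw_i^2/v_n=S_n^{-2}\sum_ic_{ni}^2\to1$ in probability.

Since $c_{ni}\le(\kappa^2nF(h))^{-1/2}$ and $E\sum_ic_{ni}^2=1$, Lemma 4 applies to the first sum in (6).

We have $\|f_h\|_\infty\le2\omega(h)$, so for small $h$, Lemma 3 applies to $f_h$ with $\ell=1+\operatorname{Lip}(K)$. The second term in the braces of (6) thus has second moment $O(\omega(h))\to0$. This proves (5). Consistency follows from $v_n\to0$ and $\|B_h\|\le\omega(h)$.

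*Necessity.* Suppose that the estimator is consistent while $nF(h)$ stays bounded along a subsequence. Choose a unit vector $u$ with $\langle\Gamma u,u\rangle>0$, and consider the martingale
$$\Lambda_j=\sum_{i=1}^jK_h(X_i)\langle\mathcal E_{i+1},u\rangle.$$
If the window is empty, then $\Lambda_n=0$. Otherwise,
$$|\Lambda_n|\le\Big(\sum_{i=1}^nK_h(X_i)\Big)\big(\|\hat\Psi_h(\chi)-\Psi(\chi)\|+\omega(h)\big).$$
Along the subsequence the first factor has bounded mean, so $\Lambda_n\to0$ in probability. Since $E\Lambda_n^2\le CnF(h)$ is bounded, $E|\Lambda_n|\to0$.

Let $\tau\ge1$ be the time of the first visit to $U_h$. Optional stopping gives
$$E|\Lambda_n|\ge E|\Lambda_{\tau\wedge n}|\ge\kappa\,\mathbb P(\tau\le n)\,E|\langle\mathcal E,u\rangle|.$$
Consistency requires $\mathbb P(\tau\le n)\to1$, which is a contradiction. ∎

### Proof of Corollary 1

The map $\Psi$ is Lipschitz, so (H3) holds. The law $\nu$ has full support, so every invariant law charges every ball.

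Let $\Pi_m$ project on the first $m$ eigenvectors of $\Gamma$. Compactness gives $\|(I-\Pi_m)A\|\to0$. Thus $\Psi_1=\Psi_0+(I-\Pi_m)Ag$ is a contraction for large $m$. The remainder $\Psi_2=\Pi_mAg$ satisfies (3), because
$$d_{TV}(z+\mathcal E,z'+\mathcal E)\le\|\Gamma^{-1/2}(z-z')\|$$
and $\Gamma^{-1/2}$ is bounded on $\Pi_m\mathbb H$.

For (4), condition on all coordinates of $\mathcal E$ except the first. Then $D(z+\mathcal E)^2=N^2+c$, where $c\ge0$ is fixed and $N$ is normal with a fixed positive variance. If $D(z+\mathcal E)\in[s,t]\subset[0,1]$, then $|N|$ lies in an interval of length at most $\sqrt{t^2-s^2}\le\sqrt{2(t-s)}$. So (H4b) holds with $\gamma=1/2$.

Ergodicity follows by the argument of Hairer, Mattingly and Scheutzow (2011). Let $\mu_1,\mu_2$ be ergodic invariant laws, let $\varphi$ be bounded and Lipschitz, and let $r$ be small. Both laws charge $U_r$. Hence there are $x,x'\in U_r$ from which the time averages of $\varphi$ converge almost surely to $\mu_1(\varphi)$ and $\mu_2(\varphi)$, respectively.

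The coupling built in Lemma 1 under (H4b) has $\|Y_k-Y_k'\|\to0$ with positive probability. So the two limits agree, and $\mu_1=\mu_2$. By ergodic decomposition, $\mu$ is ergodic. ∎

### Proof of Proposition 1

Let $(\sigma_j^2,e_j)$ be the eigenpairs of the covariance of $\mu$. Choose $j_n\to\infty$ so slowly that $h_n/\sigma_{j_n}\to0$. Take the coordinates $\langle X_i,e_j\rangle$ to be independent stationary Gaussian AR(1) series with variances $\sigma_j^2$ and coefficients $\rho_j\in(1-1/j,1)$.

Then $\Psi e_j=\rho_je_j$ and $\Gamma e_j=\sigma_j^2(1-\rho_j^2)e_j$. The process is a product of systems that are mixing in the sense of ergodic theory, so it is ergodic.

For each $j$, only finitely many $n$ have $j_n=j$. Choose $\rho_j$ so close to 1 that, for all these $n$,
$$\mathbb P\Big(\max_{i\le n}|\langle X_i-X_0,e_j\rangle|>h_n\Big)\le1/j.$$
The probability of a visit to $U_{h_n}$ by time $n$ is then at most
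$$1/j_n+\mathbb P\big(|\langle X_0-\chi,e_{j_n}\rangle|\le2h_n\big)\le1/j_n+2h_n/\sigma_{j_n}\to0.\qquad∎$$

### Proof of Theorem 2

We use the following inequality.

**Theorem (Dehling and Philipp, 1982).** *Let $\xi,\xi'$ take values in a separable Hilbert space, and let their $\sigma$-fields have strong mixing coefficient $\alpha$. For $2<q\le\infty$ and an absolute constant $C$,*
$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le C\alpha^{1-2/q}\|\xi\|_{L^q}\|\xi'\|_{L^q}.$$

Omit the argument $h$ from $F$, $Q$ and $p$. Let $f$ vanish outside $U_h$ and have $L^q$ norm at most 1 under $\mu(\cdot\mid U_h)$. Write
$$f(X_i)-\mu(f)=\{f(X_i)-Pf(X_{i-1})\}+Q\{g(X_{i-1})-\mu(g)\},\qquad g=Pf/Q.$$
The first terms are martingale differences with second moments at most $F$.

Hölder's inequality gives $\|Pf\|^s\le Q^{s-1}P(\|f\|^s)$. Hence $\mu(\|g\|^s)\le p$ for finite $s\in[1,q]$, and $\|g\|\le1$ almost everywhere if $q=\infty$. The lag $j$ covariance of $g(X_i)$ is therefore at most
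$$C\min\{p,\ \alpha(j)^{1-2/q}p^{2/q}\}.$$
Split the sum over $j\ge0$ at $p^{-1/a}$. Since $a(1-2/q)>1$, that sum is at most $Cp^{1-1/a}$. Consequently,
$$E\Big\|\sum_{i=1}^n(f(X_i)-\mu(f))\Big\|^2\le C\big(nF+nQ^2p^{1-1/a}\big)\le C\,\frac{(nF)^2}{m_n}.\tag{7}$$

Taking $f=K_h$ and $f=K_h^2$ gives $S_n\to1$ and $\sum_ic_{ni}^2\to1$ in probability. By Lemma 4, $Z_n=S_n^{-1}\sum_ic_{ni}\mathcal E_{i+1}$ converges to $N(0,\Gamma)$.

The conditional $L^q$ norm of $f_h$ is at most $(1+1/\kappa)\omega_q(h)$. By (7),
$$\sum_if_h(X_i)\Big/\sum_iK_h(X_i)=O_p\big(\omega_q(h)m_n^{-1/2}\big).$$
The theorem now follows from (6). ∎

## 5. Bootstrap Approximation

To reproduce a bias that is not negligible, we add one assumption.

**(H5)** For some $\beta\in\mathbb H$ and $\theta>0$, $\|B_t-s_t\beta\|=O(t^{1+\theta})$ as $t\to0$. Moreover, $\liminf_{t\to0}s_t/t>0$.

The first part follows from condition (C2) of [Z], with $\theta$ the Hölder exponent there. The second corresponds to $M_0>0$.

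### Bootstrap procedure

We modify the regression bootstrap of [Z] so that the pilot needs kernel estimates only at $\chi$. Combining bandwidths to estimate bias is a classical device; see Birke and Greger (2025) for functional regression. Let $b$ be a second bandwidth, and put
$$\bar D_t=\sum_{i=1}^nK_t(X_i)D(X_i)\Big/\sum_{i=1}^nK_t(X_i).$$

1. Form the pilot
$$\tilde\Psi(x)=\hat\Psi_h(\chi)+(D(x)-\bar D_h)\hat\beta,\qquad\hat\beta=\frac{\hat\Psi_b(\chi)-\hat\Psi_h(\chi)}{\bar D_b-\bar D_h}.$$
2. Collect the curves $X_{i+1}$ with $1\le i\le n$ and $X_i\in U_b$, and subtract their average. Draw $\mathcal E_2^*,\dots,\mathcal E_{n+1}^*$ independently from the resulting empirical law $\hat\nu$.
3. Set $X_{i+1}^*=\tilde\Psi(X_i)+\mathcal E_{i+1}^*$.
4. Compute $\hat\Psi^*(\chi)=\sum_iw_iX_{i+1}^*$.

### Validity of bootstrap

Stars indicate conditioning on the sample, and $d_{BL}$ is the bounded Lipschitz distance between laws on $\mathbb H$. Put
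$$R_n=v_n^{-1/2}\big(\hat\Psi_h(\chi)-\Psi(\chi)\big),\qquad R_n^*=v_n^{-1/2}\big(\hat\Psi^*(\chi)-\tilde\Psi(\chi)\big).$$

**Theorem 3.** *Assume (H1)–(H5), and let*
$$nF(h)\to\infty,\qquad b\to0,\qquad h/b\to0,\qquad\sqrt{nF(h)}\,hb^\theta\to0.$$

*(i) $d_{BL}(\mathcal L^*(R_n^*),\mathcal L(R_n))\to0$ in probability.*

*(ii) If $\langle\Gamma u,u\rangle>0$, then*
$$\sup_y\big|\mathbb P^*(\langle R_n^*,u\rangle\le y)-\mathbb P(\langle R_n,u\rangle\le y)\big|\to0\quad\text{in probability}.$$

*(iii) Let $0<\epsilon<1$, and let $r^*$ be the bootstrap $(1-\epsilon)$-quantile of $\|\hat\Psi^*(\chi)-\hat\Psi_h(\chi)\|$. Then*
$$\mathbb P\big(\|\tilde\Psi(\chi)-\Psi(\chi)\|\le r^*\big)\to1-\epsilon.$$

*Without (H5), the same conclusions hold for $\hat\beta=0$ and $b=h\to0$, provided that $nF(h)\to\infty$ and $\sqrt{nF(h)}\,\|B_h\|\to0$.*

**Remark.** A suitable $b$ exists for every bandwidth allowed by condition (C3) of [Z], which requires $\sqrt{nF(h)}\,h^{1+\theta}\to0$. It suffices to let $b/h$ diverge slowly.

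### Proof of Theorem 3

*The bias.* Put $e_n=(nF(h))^{-1/2}$ and let $t\in\{h,b\}$. For large $n$, $nF(t)\ge nF(h)$. Lemma 3 with $f=K_t(D-s_t)$, together with Lemma 2, gives $\bar D_t-s_t=o_p(e_n)$. By Theorem 1 and (H5),
$$\hat\Psi_t(\chi)-\Psi(\chi)-\bar D_t\beta=O_p(t^{1+\theta}+e_n).$$

Lemma 2 with $k_0(s)=sK(s)$ also gives $\bar D_b-s_b=o_p(b)$. Since $\bar D_h\le h$, there is $c>0$ such that $\bar D_b-\bar D_h\ge cb$ with probability tending to one. Thus $\hat\beta-\beta=O_p(b^\theta+e_n/b)$, and
$$\bar D_h\hat\beta-B_h=\bar D_h(\hat\beta-\beta)+(\bar D_h-s_h)\beta+O(h^{1+\theta})=o_p(e_n).\tag{8}$$
In the variant with $\hat\beta=0$, the left side is $o(e_n)$ by assumption.

*The residuals.* Let $W_2$ be the quadratic Wasserstein distance. For an i.i.d. sequence in $\mathbb H$ with finite second moment, the empirical law converges almost surely in $W_2$ to the true law (Bickel and Freedman, 1981, Lemma 8.4).

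The successive visit times $1\le\tau_1<\tau_2<\cdots$ of $U_b$ are almost surely finite stopping times. Each $\mathcal E_{\tau_j+1}$ has law $\nu$ and is independent of $\mathcal F_{\tau_j}$, so these innovations are i.i.d. Let $\nu_k$ be the empirical law of the first $k$ of them. Then $\sup_{k\ge m}W_2(\nu_k,\nu)\to0$ almost surely as $m\to\infty$, and the law of this supremum does not depend on $b$.

By Lemma 2, the number $N$ of visits up to time $n$ tends to infinity in probability. Hence $W_2(\nu_N,\nu)\to0$ in probability. At each visit, $X_{i+1}-\Psi(\chi)$ is within $\omega(b)$ of $\mathcal E_{i+1}$. Because $\nu$ is centred, centring a law at most doubles its $W_2$ distance from $\nu$. Therefore
$$W_2(\hat\nu,\nu)\le2\{W_2(\nu_N,\nu)+\omega(b)\}=o_p(1).$$

*The limit.* Put $a_{ni}=w_i/\sqrt{v_n}=c_{ni}/S_n$. Every subsequence has a further subsequence along which, almost surely,
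$$\sum_ia_{ni}^2\to1,\qquad\max_ia_{ni}\to0,\qquad W_2(\hat\nu,\nu)\to0.$$
Given the sample, couple each $\mathcal E_i^*$ optimally with some $\mathcal E_i'\sim\nu$, independently over $i$. Both variables are centred, so
$$E^*\Big\|\sum_ia_{ni}(\mathcal E_{i+1}^*-\mathcal E_{i+1}')\Big\|^2=W_2(\hat\nu,\nu)^2\sum_ia_{ni}^2\to0.$$
Lemma 4, with fixed weights, applies to $\sum_ia_{ni}\mathcal E_{i+1}'$. It follows that the bootstrap law of $Z_n^*=\sum_ia_{ni}\mathcal E_{i+1}^*$ converges to $N(0,\Gamma)$ in probability.

By construction, $R_n^*=Z_n^*+v_n^{-1/2}\bar D_h\hat\beta$. By (5) and (8), both $R_n$ and $R_n^*$ have limit $N(0,\Gamma)$ after subtraction of the same nonrandom vector $v_n^{-1/2}B_h$. Translation invariance of $d_{BL}$ gives (i), and Pólya's theorem gives (ii).

Finally, $v_n^{-1/2}(\tilde\Psi(\chi)-\Psi(\chi))\xrightarrow{d}N(0,\Gamma)$ by (5) and (8), while $v_n^{-1/2}(\hat\Psi^*(\chi)-\hat\Psi_h(\chi))=Z_n^*$. The norm of a nonzero centred Gaussian element has a continuous distribution function. This proves (iii). ∎

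## 6. Examples

In each example $\mathbb H$ is infinite-dimensional, $d$ is the norm distance, and Corollary 1 applies at every $\chi$.

### The operator simulated in [Z]

Take $\mathbb H=L^2[0,1]$, Brownian bridge innovations, and
$$\Psi(x)(t)=3\int_0^ts\,x(s)\,ds.$$
This operator has Hilbert–Schmidt norm $\sqrt3/2<1$. Anderson's inequality and the classical small ball estimate for the bridge give, for small $h$,
$$F(h)\le\mathbb P(\|\mathcal E\|\le h)\le e^{-c/h^2}.$$

Under (C3) of [Z], we have $nF(h)^{1+\delta}=o(F(h)^\delta h^{-2-2\theta})\to0$, so the bound (1) diverges. Conditions (2) force $h=o((\log n)^{-2})$ and hence $nF(h)\to0$, so no bandwidth satisfies them.

In contrast, (5) holds for every shrinking bandwidth that gives consistency. For instance, $F$ is continuous, so we may define $h$ by $nF(h)=1/h$. Then $\sqrt{nF(h)}\,\|B_h\|=O(\sqrt h)$, and the last part of Theorem 3 gives asymptotically valid confidence balls.

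### A model without factorization

Let $\Psi(x)=\rho x$ with $0<|\rho|<1$, and let $\mathcal E$ be Gaussian with $\Gamma$ injective. Then $\mu=N(0,\Gamma/(1-\rho^2))$. The factorization assumption requires $g_h=P(\cdot,U_h)/F(h)$ to converge $\mu$-almost everywhere to a nonzero function $g$.

The measure $g_h\mu$ is the law of $X_0$ given $X_1\in U_h$. The chain is reversible, so this law converges weakly to $N(\rho\chi,\Gamma)$. Fatou's lemma then gives $g\mu\le N(\rho\chi,\Gamma)$. By the Feldman–Hájek theorem, $N(\rho\chi,\Gamma)$ and $\mu$ are mutually singular, which forces $g=0$. Factorization therefore fails at every $\chi$.

### A model without strong mixing

Let $(e_j)_{j\ge1}$ be an orthonormal basis. Take $\Psi$ linear with $\Psi e_j=e_{j+1}/2$, and Gaussian innovations with $\Gamma e_j=8^{-j}e_j$. Then
$$2^k\langle X_k,e_{k+1}\rangle=\langle X_0,e_1\rangle+\sum_{i=1}^k2^i\langle\mathcal E_i,e_{i+1}\rangle.$$
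The first term on the right has variance $1/8$. The sum is independent of it and has variance at most $1/8$. So the Gaussian variables $\langle X_0,e_1\rangle$ and $\langle X_k,e_{k+1}\rangle$ have correlation at least $1/\sqrt2$. Comparing their signs gives
$$\alpha(k)\ge\frac{\arcsin(1/\sqrt2)}{2\pi}=\frac18\qquad\text{for all }k.$$
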